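# Tight Bounds for Feature-based Individual Fairness in k-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is individually fair in the sense of Kar et al. if every point $v$ shares its cluster with at least $m_v$ points that resemble it. We ask how far these demands must be relaxed for an efficient algorithm to match the cost OPT of the best fair assignment to $k$ given centers. We give a randomized algorithm whose cost never exceeds OPT. Each point whose demand is not too small receives, with probability $1-\eta$, at least $m_v/\lambda$ similar points, where
$$\lambda=O\!\left(\frac{\log k\,\log(1/\eta)}{\eta}\right).$$
The earlier rounding loses a factor linear in $k$. We prove a matching NP-hardness result for large $k$ and $k^{-c}\le\eta\le 2^{-8}$, where $c>0$ is an absolute constant. We also show that no constant relaxation of cost and demands lets an efficient algorithm serve all points at once, even with two centers and very large demands. In particular, the simultaneous guarantee stated by Kar et al. cannot hold unless NP = RP.

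## 1 Introduction

When people are clustered, the cluster often decides which offers, services or resources they receive. A person placed among people unlike them may be served poorly even if the clustering is cheap and demographically balanced. This motivates fairness requirements that apply to each individual [DHP+12].

Kar et al. [KKM+21] proposed such a requirement. Points carry features, possibly unrelated to the clustering distance, that determine which pairs are similar. Each point $v$ demands $m_v$ similar points in its own cluster. They reduced the clustering problem to an assignment problem with $k$ fixed centers, which they approached by rounding a linear program independently at each point.

**The Existing Guarantee.** Theorem 4 of [KKM+21] states that, if all $m_v=\Omega(k\log n/\varepsilon^2)$, then with high probability this rounding costs at most $(1+\delta)\mathrm{OPT}$ and gives every point $(1-\varepsilon)m_v/k$ similar points. Its proof applies a Chernoff bound to the events "$u$ is assigned together with $v$". These events are not independent, since they all involve the choice made by $v$. We show that no algorithm has the stated guarantee unless NP = RP.

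A guarantee for each point separately does survive. Given that $v$ chooses center $f$, the linear program promises it $m_vx_{vf}$ similar points in expectation, and $x_{vf}\ge\eta/(2k)$ except with probability $\eta/2$. Thus one round of independent rounding has expected cost at most OPT, and it gives a point of large demand $\Omega(\eta m_v/k)$ similar points with probability $1-\eta$. We find the best possible guarantee of this form.

**Contributions.**

- **Algorithm:** We reduce the loss in the demands from $O(k/\eta)$ to $O(\eta^{-1}\log(1/\eta)\log k)$. The cost is at most OPT in every run, and the required size of the demands does not depend on $n$ (Theorem 4). The result extends to clustering (Theorem 5).
- **Optimality:** For large $k$ and $k^{-c}\le\eta\le2^{-8}$, improving this loss by more than a constant factor is NP-hard (Theorem 3).
- **Serving All Points:** In metric spaces, [KKM+21] ruled out an FPTAS. We rule out the factor $n^{1-\varepsilon}$ (Theorem 1). We also rule out every constant bicriteria approximation when all demands are at least $n^{1-\varepsilon}$ (Theorem 2).

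**Related Work.** Group fairness in clustering goes back to [CKLV17]. Bera et al. [BCFN19] introduced the method of fixing centers first and then assigning points fairly, which both [KKM+21] and our Theorem 5 use. A different individual notion asks for a center near every point [JKL20]. Its approximation algorithms [MV20, CN21, VY22] do not constrain who shares a cluster. For the feature-based notion we know of no guarantee later than [KKM+21]. Its conference version [KKM+23] describes the algorithm as a heuristic.

Probabilistic guarantees for each point appear in [HLP+19]. Rounding with shared random thresholds is due to Kleinberg and Tardos [KT02], and was applied to pairwise fairness constraints in [BCD+21]. Our algorithm combines shared thresholds and the filtering of Lin and Vitter [LV92] with a small amount of independent reassignment. Our matching lower bound uses partitions of labels in the spirit of Feige [Fei98]. It also mixes geometrically spaced scales, as in the hardness proofs for Unique Coverage [DFHS08, GL15].

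## 2 Preliminaries

Let $V$ be a set of $n$ points and $F$ a set of facilities. For a distance function $d$ and a fixed $p\ge1$, the input lists nonnegative rational costs $c_{vf}=d(v,f)^p$. An assignment $\phi:V\to F$ has $\mathrm{Cost}(\phi)=\sum_v c_{v,\phi(v)}$. The triangle inequality is assumed only where stated.

### 2.1 Similarity

Following [KKM+21], distinct points $u,v$ with feature vectors $X_u,X_v$ are *$\gamma$-similar* if $e^{-d'(X_u,X_v)}>\gamma$, where $d'$ is a distance on features. We write $\Gamma(v)$ for the neighbors of $v$ in the resulting undirected graph.

Every graph arises in this way, with $d'$ Euclidean. Give each vertex its edge-incidence vector, padded with private coordinates so that it has exactly $n$ ones. Adjacent vertices are then at distance $\sqrt{2n-2}$ and other pairs at distance $\sqrt{2n}$, so a suitable $\gamma$ separates them. Our reductions therefore describe the graph directly.

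### 2.2 Individual Fairness

Each point has an integer *demand* $m_v\ge 0$. Put $\deg_\phi(v)=|\{u\in\Gamma(v):\phi(u)=\phi(v)\}|$.

**Definition 1 (Satisfaction).** A point $v$ is *$\lambda$-satisfied* if $\deg_\phi(v)\ge m_v/\lambda$. An assignment is *fair* if all points are $1$-satisfied.

**Definition 2 (IFA and IFC [KKM+21]).** In *Individually Fair Assignment* (IFA), $|F|=k\ge2$ and we seek a fair assignment of minimum cost. In *Individually Fair Clustering* (IFC), $F$ may be larger, but the assignment may use at most $k$ facilities. The minimum cost is denoted OPT.

A fair assignment exists exactly when $m_v\le|\Gamma(v)|$ for all $v$. Our algorithms assume this.

## 3 Results

We begin with what cannot be achieved, which fixes the form of the guarantee to aim for. We then give an algorithm that attains it.

### 3.1 Hardness Results

In a *two-location instance*, there are two facilities, at positions $0$ and $1$ on the line, and every point lies at one of these positions. A point *moves* if it is assigned to the facility at the other position. The cost is the number of points that move. With $k=2$, IFA and IFC coincide on such instances.

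**Theorem 1.** *Fix $\varepsilon\in(0,1)$. On two-location instances with demands in $\{0,1\}$, it is NP-hard to find an assignment of cost at most $n^{1-\varepsilon}\mathrm{OPT}$ in which all points are $\lambda$-satisfied, for any finite $\lambda\ge1$.*

*Proof.* Set Splitting asks whether $\nu$ elements can be 2-colored so that none of $\mu$ given nonempty sets is monochromatic. It is NP-complete [GJ79]. Create a point of demand $0$ at position $0$ for each element. For each set, create $M$ points of demand $1$ at each of the two positions, adjacent to the elements of that set.

A valid coloring gives a fair assignment of cost at most $\nu$. If there is none, then in any assignment some set has all its elements at one facility. Its $M$ points at the other position must move to be satisfied. Since $n\le3\nu\mu M$, choosing $M>(3\nu^2\mu)^{1/\varepsilon}$ gives $M>n^{1-\varepsilon}\nu$. ∎

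For large demands we use Label Cover. An instance is a simple biregular bipartite graph with sides $A,B$ and degrees $\Delta_A,\Delta_B$, together with a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ on each edge. A labeling $\chi$ satisfies the edge $ab$ if $\pi_{ab}(\chi(a))=\chi(b)$. The *value* is the largest fraction of edges that one labeling satisfies.

**Fact 1** ([AS98, ALM+98, Raz98, Fei98]). *There is an absolute constant $\kappa$ such that, for each fixed $s\in(0,1/2]$, it is NP-hard to distinguish value $1$ from value at most $s$ on instances with $|\Sigma_A|,|\Sigma_B|\le s^{-\kappa}$ and $\Delta_B\ge1/s$.*

These instances are the $\Theta(\log(1/s))$-fold repetitions of the clause–variable game for 3SAT-5. Below, $b\sim a$ denotes a uniformly random neighbor of $a$.

**Claim 1.** *Suppose the value is at most $s$. Let $\zeta_b:\Sigma_B\to[0,1]$ for $b\in B$, and put $\beta=\mathbb E_b\|\zeta_b\|_1$. Then*
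$$\mathbb E_a\max_{i\in\Sigma_A}\mathbb E_{b\sim a}\,\zeta_b(\pi_{ab}(i))\le\sqrt{\beta s}.$$

*Proof.* Give $a$ a maximizing label $i_a$, and give $b$ a random label with probability proportional to $\zeta_b$. This shows that $\mathbb E_{ab}[\zeta_b(\pi_{ab}(i_a))/\|\zeta_b\|_1]\le s$, where $0/0=0$. The claim follows from Cauchy–Schwarz and $\zeta_b^2\le\zeta_b$. ∎

**Theorem 2.** *Fix integers $\alpha,\lambda\ge1$ and $\varepsilon\in(0,1)$. Given a number $U$ and a two-location instance with all demands at least $n^{1-\varepsilon}$, it is NP-hard to distinguish the following cases.*

1. *Some fair assignment has cost at most $U$.*
2. *Every assignment of cost at most $\alpha U$ has a point that is not $\lambda$-satisfied.*

*Proof.* Use Fact 1 with $s=1/(9\alpha\lambda^2)$. For an integer $M$ chosen below, put
$$Q=16\alpha\lambda|B|,\quad M_0=4\alpha|A||B|M,\quad M_2=|A|QM=4\lambda M_0,\quad U=2|B|M_2.$$
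For $a\in A$, $q\in[Q]$, $i\in\Sigma_A$, $b\in B$ and $j\in\Sigma_B$, create the following blocks of points.

| Block | Size | Position | Demand |
|---|---|---|---|
| anchor block $X_{a,q}$ | $M_0$ | $1$ | $M$ |
| middle block $Y_{a,q,i}$ | $M$ | $0$ | $\Delta_AM_2$ |
| reserve block $R_{a,q}$ (a clique) | $\Delta_AM_2$ | $0$ | $M$ |
| label block $Z_{b,j}$ (a clique) | $M_2$ | $0$ | $M$ |

Join $Y_{a,q,i}$ completely to $X_{a,q}$, to $R_{a,q}$, and to $Z_{b,\pi_{ab}(i)}$ for each neighbor $b$ of $a$. The ratio $n/M$ is polynomially bounded and independent of $M$. Hence a polynomially large $M$ satisfies $M\ge n^{1-\varepsilon}$.

If $\chi$ satisfies all edges, move exactly the blocks $Y_{a,q,\chi(a)}$ and $Z_{b,\chi(b)}$. Anchors are satisfied by moved middle points, and these are satisfied by label points. The other middle points are satisfied by their reserves, and the cliques satisfy themselves. The cost is $M_2+|B|M_2\le U$.

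Now suppose the value is at most $s$, and some assignment of cost at most $\alpha U$ makes every point $\lambda$-satisfied. Call $(a,q)$ *spoiled* if at least $M_0$ points of $X_{a,q}\cup R_{a,q}$ move. At most $\alpha U/M_0=Q/2$ pairs are spoiled, so each $a$ has an unspoiled pair $(a,q)$.

Some anchor of this pair stays at facility $1$. It needs a neighbor there, so a point of some $Y_{a,q,i}$ is assigned to facility $1$. That point has at least $\Delta_AM_2/\lambda$ neighbors there, of which at most $2M_0=M_2/(2\lambda)$ are anchors or reserves. Let $\zeta_b(j)$ be the fraction of $Z_{b,j}$ that moves. We have shown that every $a$ has a label $i$ with
$$\mathbb E_{b\sim a}\,\zeta_b(\pi_{ab}(i))\ge\frac1{2\lambda}.$$
The cost bound gives $\mathbb E_b\|\zeta_b\|_1\le2\alpha$. Claim 1 now yields $1/(2\lambda)\le\sqrt2/(3\lambda)$, which is false. ∎

The cost and satisfaction of an assignment can be checked in polynomial time. Taking $\alpha=2$ and $\lambda=4$ therefore shows that [KKM+21, Theorem 4], with its parameters set to $k=2$, $\delta=1$ and $\varepsilon=1/2$, would imply NP = RP.

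So some points must be allowed to fail. The next theorem relates their number to the loss in the demands.

**Theorem 3.** *There are absolute constants $c>0$ and $k_0$ with the following property. Fix $k\ge k_0$, $\eta\in[k^{-c},2^{-8}]$ and $\varepsilon\in(0,1)$, and put*
$$\lambda=c\,\frac{\ln k\,\ln(1/\eta)}{\eta}.$$
*Given a number $U$ and an IFA instance with $k$ facilities and all demands at least $n^{1-\varepsilon}$, it is NP-hard to distinguish the following cases.*

1. *Some fair assignment has cost at most $U$.*
2. *In every assignment of cost at most $k^cU$, more than $\eta n$ points are not $\lambda$-satisfied.*

*The same holds under the triangle inequality, with $(1+n^{-2})U$ in place of $k^cU$.*

The proof is in Appendix A.

### 3.2 Algorithmic Results

We strengthen the relaxation of [KKM+21] by capping what one neighbor can contribute:
$$
\begin{aligned}
\min\ &\sum_{v,f}c_{vf}x_{vf}\\
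\text{s.t. }&\sum_{u\in\Gamma(v)}\min\{x_{uf},x_{vf}\}\ge m_vx_{vf}&&\forall v\in V,\ f\in F,\\
&\sum_f x_{vf}=1\quad\forall v\in V,\qquad x\ge0 .
\end{aligned}\tag{1}
$$
Auxiliary variables for the minima make this a linear program. Every fair assignment is feasible for it. Fix an optimal solution $x$, of value $\mathrm{LP}\le\mathrm{OPT}$, and write $x_v(S)=\sum_{f\in S}x_{vf}$.

**Our Algorithm, LP-DRAFT.** Each facility $f$ receives a random threshold $\tau_f$. Each point $v$ tries to choose a *home* facility with $x_{vf}\ge\tau_f$. Independently, each point $u$ is *drafted* to $f$ with the small probability $\theta\min\{1,x_{uf}/\tau_f\}$. By (1), the drafted neighbors alone give a point at home about $\theta m_v$ companions. Drafted points may be unsatisfied, but each point is rarely drafted.

Let $\mathcal H_M$ denote the $M$-th harmonic number. For $\eta\in(0,1/2]$, set
$$N=\lceil10/\eta\rceil,\qquad t=\lceil32\ln N\rceil,\qquad K=\lceil96\,\mathcal H_{16Nk}+6t\,\mathcal H_{32k}\rceil,\qquad\theta=\frac1{NK}.$$
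Then $N\ge20$, $K\ge128$, $2^{K/4}\ge16N^2k$, and $K=O(\log k\log(1/\eta))$.

We measure costs against a reference value. Let $r_v$ be the least number with $x_v(\{f:c_{vf}\le r_v\})\ge1/16$. Define *gains* $g_{vf}=\max\{r_v-c_{vf},0\}$ and *losses* $l_{vf}=\max\{c_{vf}-r_v,0\}$. Put
$$G=\sum_{v,f}x_{vf}g_{vf},\qquad L_f=\sum_vx_{vf}l_{vf},\qquad L=\sum_fL_f.$$
By construction,
$$\mathrm{LP}=\sum_vr_v-G+L,\qquad x_v(\{f:g_{vf}>0\})<\tfrac1{16}.\tag{2}$$

For a threshold vector $\sigma\in(0,\infty]^F$, define
$$\mathrm{load}_\sigma(u)=\sum_f\min\{1,x_{uf}/\sigma_f\},\qquad\Xi(\sigma)=\theta\sum_fL_f/\sigma_f.$$
The first quantity controls how likely $u$ is to be drafted. The second bounds the expected loss of all drafted points.

Let $\mathcal D(j,M)$ be the distribution in which, independently for each $f$, $\sigma_f$ is the minimum of $j$ independent uniform samples from $\{1/M,2/M,\dots,1\}$. For all points $u,v$ and all $S\subseteq F$,
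$$\mathbb E[1/\sigma_f]\le j\mathcal H_M,\tag{3}$$
$$\Pr[\sigma_f>x_{vf}\text{ for all }f\in S]\le e^{-j(x_v(S)-k/M)},\tag{4}$$
$$\Pr[\mathrm{load}_\sigma(u)>K/2]\le2^{-K/4}\quad\text{if }K\ge6j\mathcal H_M.\tag{5}$$
For (3), the reciprocal of one sample has mean $\mathcal H_M$. For (4), one sample is at most $x_{vf}$ with probability at least $x_{vf}-1/M$. For (5), the load is a sum of independent $[0,1]$ variables, with mean at most $K/6$ by (3). Hence $\mathbb E\,2^{\mathrm{load}}\le e^{K/6}\le2^{K/4}$, and Markov's inequality applies.

To stay below LP in every run, we secure enough gain in advance. A *plan* is a pair $(P,\sigma)$, where $\sigma$ is a threshold vector and $P$ is a set of pairs $(v,f)$ with $g_{vf}>0$, at most one for each $v$. Write $g(P)$ for the total gain of these pairs.

**Claim 2.** *In expected time polynomial in the input size and $N$, one can sample a plan with the following properties.*

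- *(a) Always, $g(P)\ge2G-L$ and $\Xi(\sigma)\le g(P)/8$.*
- *(b) For each $v$, the probability that $P$ contains a pair $(v,f)$ with $x_{vf}<\sigma_f$ is at most $1/N$.*
- *(c) For each $u$, $\Pr[\mathrm{load}_\sigma(u)>K/2]\le1/(4Nk)$.*

We prove the claim after the theorem.

> **Algorithm 1: LP-DRAFT, for IFA**
>
> 1. Solve (1), and sample a plan $(P,\sigma)$ by Claim 2.
> 2. Draw $\sigma'\sim\mathcal D(t,32k)$ and put $\tau_f=\min\{\sigma_f,\sigma'_f\}$.
> 3. Choose a home $\psi(v)$ for each $v$. If $(v,f)\in P$, take $f$. Otherwise take any $f$ with $c_{vf}\le r_v$ and $x_{vf}\ge\tau_f$. If there is none, take a cheapest facility of $v$.
> 4. Call $u$ *overloaded* if $\mathrm{load}_\tau(u)>K$. Independently for each $u$ that is not overloaded, draft $u$ to at most one facility, choosing $f$ with probability $\theta\min\{1,x_{uf}/\tau_f\}$.
> 5. Let $\phi$ send drafted points to the facilities that drafted them, and all other points home. If $\mathrm{Cost}(\phi)\le\mathrm{LP}$, return $\phi$. Otherwise go to Step 2, keeping the plan.

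The probabilities for one point in Step 4 sum to at most $\theta K=1/N$.

**Theorem 4.** *Let $\eta\in(0,1/2]$ and $\lambda=80NK=O(\eta^{-1}\log(1/\eta)\log k)$. Algorithm 1 runs in expected time polynomial in the input size and $1/\eta$. Its output always has cost at most OPT. Every point $v$ with $m_v\ge\lambda\ln(1/\eta)$ is $\lambda$-satisfied with probability at least $1-\eta$.*

*Proof.* Call one execution of Steps 2–5 a *trial*.

*Cost and running time.* Fix the plan. An undrafted point $v$ pays at most $r_v$, and it pays $r_v-g_{vf}$ if $(v,f)\in P$. A point $v$ drafted to $f$ pays at most $r_v+l_{vf}$. Therefore
$$\mathrm{Cost}(\phi)\le\sum_vr_v-g(P)+\Delta,$$
where $\Delta\ge0$ is the sum, over drafted points, of the loss incurred and the planned gain given up. Using $1/\tau_f\le1/\sigma_f+1/\sigma'_f$, Claim 2(a) and (3),
$$\mathbb E\Delta\le\frac{g(P)}N+\Xi(\sigma)+\mathbb E\,\Xi(\sigma')\le\frac{g(P)}N+\frac{g(P)}8+\frac L{6N}\le\frac{g(P)+L}4.$$
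So $\Delta\le(g(P)+L)/2$ with probability at least $1/2$. In that event, Claim 2(a) and (2) give
$$\mathrm{Cost}(\phi)\le\sum_vr_v-\frac{g(P)}2+\frac L2\le\sum_vr_v-G+L=\mathrm{LP}.$$
Thus, for every plan, a trial is accepted with probability at least $1/2$. This proves the cost and time bounds.

*Fairness.* Consider a random plan followed by one trial, whether or not it is accepted. Fix $v$ with $m_v\ge\lambda\ln(1/\eta)$. For each $f$ with $x_{vf}>0$, give each $u\in\Gamma(v)$ the *$f$-weight* $\min\{1,x_{uf}/x_{vf}\}$. By (1), these weights sum to at least $m_v$. We bound three bad events.

1. *The home $f=\psi(v)$ has $x_{vf}<\tau_f$.* For a home taken from $P$, Claim 2(b) bounds the probability by $1/N$. The last option of Step 3 is reached with probability at most $e^{-t(1/16-1/32)}\le1/N$, by (4).
2. *For some $f$, overloaded points carry more than half of the $f$-weight.* We have $\mathrm{load}_\tau\le\mathrm{load}_\sigma+\mathrm{load}_{\sigma'}$. By Claim 2(c) and (5), each point is overloaded with probability at most $1/(2Nk)$. Markov's inequality and a union bound over $f$ bound the probability of this event by $1/N$.
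3. *The point $v$ is drafted.* This has probability at most $1/N$.

Condition on a plan and thresholds for which the first two events do not occur. The home $f=\psi(v)$ is now fixed, and the drafts are independent. Since $\tau_f\le x_{vf}$, each neighbor that is not overloaded is drafted to $f$ with probability at least $\theta$ times its $f$-weight. The number of neighbors drafted to $f$ thus has mean at least $\theta m_v/2$. By the Chernoff bound, it is below $\theta m_v/4$ with probability at most
$$e^{-\theta m_v/16}\le\eta^5\le1/N.$$
As $\theta/4\ge1/\lambda$, the point $v$ fails to be $\lambda$-satisfied with total probability at most $5/N$.

Given the plan, the output is distributed as one trial conditioned on an event of probability at least $1/2$. This at most doubles the failure probability. Averaging over plans gives the bound $10/N\le\eta$. ∎

It remains to construct the plan.

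*Proof of Claim 2.* If $2G\le L$, take $P=\emptyset$ and $\sigma\equiv\infty$. Otherwise put $W=2G>L$ and $\hat g_v=\max_fg_{vf}$. In each case below we obtain $g(P)\ge W$.

*Case 1: $\sum_v\min\{\hat g_v,W\}\ge2NW$.* Greedily form $N$ disjoint groups of points with $\hat g_v>0$, so that in each group the sum of $\min\{\hat g_v,W\}$ lies in $[W,2W)$. Choose a group uniformly at random, and let $P$ pair each of its points with a cheapest facility. Take $\sigma\equiv\infty$. A point appears in $P$ with probability at most $1/N$, so (a)–(c) hold.

*Case 2: some pair has $x_{vf}>0$, $g_{vf}\ge W$ and $x_{vf}g_{vf}\ge8\theta L_f$.* Take $P=\{(v,f)\}$ and $\sigma_f=x_{vf}$, with all other thresholds infinite. Then $\Xi(\sigma)\le g_{vf}/8$ and every load is at most $1$, so (a)–(c) hold.

*Case 3: neither case applies.* Fewer than $2N$ points have $\hat g_v\ge W$. The pairs with $g_{vf}\ge W$ therefore contribute at most $2N\cdot8\theta L=16L/K\le W/8$ to $G$. Let $g'_{vf}$ equal $g_{vf}$ when $g_{vf}<W$, and $0$ otherwise. Then
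$$\sum_{v,f}x_{vf}g'_{vf}\ge\frac{3W}8,\qquad\sum_v\max_fg'_{vf}\le2NW.$$

Draw $\sigma\sim\mathcal D(16,16Nk)$. Let $P$ pair each $v$ with a facility maximizing $g'_{vf}$ subject to $g'_{vf}>0$ and $x_{vf}\ge\sigma_f$, if one exists.

For $0\le\xi<\max_fg'_{vf}$, the set $S=\{f:g'_{vf}>\xi\}$ has $x_v(S)<1/16$ by (2). By (4) and the inequality $1-e^{-y}\ge y/2$ on $[0,1]$, the gain of $v$ exceeds $\xi$ with probability at least $8(x_v(S)-\frac1{16N})$. This bound is trivial when it is negative. Integrating over $\xi$ and summing over $v$ gives
$$\mathbb E\,g(P)\ge8\left(\frac{3W}8-\frac{2NW}{16N}\right)=2W.$$
By (3), $\mathbb E[8\,\Xi(\sigma)]\le128\,\theta\mathcal H_{16Nk}L\le W/2$.

The variable $Y=g(P)-8\,\Xi(\sigma)$ thus has mean at least $3W/2$ and never exceeds $2NW$. Hence $\Pr[Y\ge W]\ge1/(4N)$. Redraw $\sigma$ until $Y\ge W$, which takes at most $4N$ draws in expectation.

The inequality $Y\ge W$ gives (a), and the event in (b) never occurs. By (5), the probability in (c) is at most $4N\cdot2^{-K/4}\le1/(4Nk)$. ∎

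**Remark 1 (Optimality).** Suppose all demands meet the bound in Theorem 4. By Markov's inequality, two runs in expectation produce a single assignment of cost at most OPT in which all but $2\eta n$ points are $\lambda$-satisfied. The same argument applies to any algorithm with a guarantee of this form. By Theorem 3, the factor $\lambda$ is therefore optimal up to an absolute constant for $k\ge k_0$ and $k^{-c}\le2\eta\le2^{-8}$, unless NP = RP.

**Remark 2 (Expectations).** The proof in [KKM+21] does establish $\mathbb E\deg_\phi(v)\ge m_v/k$. For this weaker kind of guarantee, the known exponential-clock rounding [KT02, BNS13] applied to (1) gives $m_v/2$. Draw independent unit exponentials $E_f$, and send $v$ to the facility minimizing $E_f/x_{vf}$. This preserves the marginals, and hence the expected cost. Both $u$ and $v$ choose $f$ with probability at least $(1/x_{uf}+1/x_{vf})^{-1}\ge\frac12\min\{x_{uf},x_{vf}\}$. Summing over $u\in\Gamma(v)$ and $f$ gives the bound.

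Finally we pass to clustering, using the reduction of [BCFN19, KKM+21].

**Theorem 5.** *Assume the triangle inequality, and suppose unconstrained $k$-clustering has a polynomial-time $\rho$-approximation for the objective $\mathrm{Cost}^{1/p}$. Then IFC has an algorithm with the running time and fairness guarantees of Theorem 4 whose output always satisfies $\mathrm{Cost}^{1/p}\le(\rho+2)\,\mathrm{OPT}^{1/p}$.*

*Proof.* Let the unconstrained algorithm return centers $S$ and an assignment $\phi_0$, and run Algorithm 1 on $S$. Let $\phi^*$ be an optimal fair clustering, and let $\phi'(v)$ be the center of $S$ nearest to $\phi^*(v)$, with ties broken consistently. The clusters of $\phi'$ are unions of clusters of $\phi^*$, so $\phi'$ is fair. Also,
$$d(v,\phi'(v))\le d(v,\phi^*(v))+d(\phi^*(v),\phi_0(v))\le2d(v,\phi^*(v))+d(v,\phi_0(v)).$$
Minkowski's inequality gives $\mathrm{Cost}(\phi')^{1/p}\le(\rho+2)\mathrm{OPT}^{1/p}$. By Theorem 4, the output costs no more than $\phi'$. ∎

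## 4 Conclusion

Matching the optimal fair assignment cost in polynomial time, while failing each point with probability $\eta$, requires relaxing the demands by a factor of $\Theta(\eta^{-1}\log(1/\eta)\log k)$ unless NP = RP. The lower bound covers large $k$ and $\eta$ between an inverse power of $k$ and a small constant. The exact trade-off for smaller $\eta$ remains open. It is also open whether the factor $\log k$ can be avoided in metric spaces when a constant-factor increase in cost is allowed.

## A Proof of Theorem 3

The reduction has label points, middle points and test points. When the Label Cover value is small, the label points ensure that the middle points on which the tests rely are themselves unsatisfied. The tests come in $\Theta(\log k)$ scales. On average, each scale forces a further $\Omega(\lambda^{-1}\log(1/\eta))$ fraction of the middle points into this role. Notation here is independent of Section 3.2.

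Put
$$J=\left\lfloor\frac{\log_2k}{15\kappa+6}\right\rfloor,\qquad H=2^J,\qquad s=H^{-15}.$$
We prove the theorem for $H^{-1/2}\le\eta\le2^{-8}$, with cost factor $H$ and
$$\lambda=\frac{J\ln(1/\eta)}{1200\,\eta}.$$
This implies the stated form for a sufficiently small $c$. Write $\mu=3\eta\lambda$. For large $k_0$ we have $\lambda\le H$, $\mu\le H^{1/3}$ and $3/H\le\eta$.

### A.1 Construction

Take an instance from Fact 1, and identify $\Sigma_A$ with $\mathbb Z_R$. The facilities are a default facility $0$ and a grid $F_1=[H^5]\times\mathbb Z_R$, whose first coordinate we call the *row*. There are at most $k$ of them, and we add dummy facilities to reach $k$. Each point will have a *list* of permitted facilities.

A random *test* is drawn as follows, with all choices uniform and otherwise independent.

1. Choose a scale $\ell\in\{2^{J+1},\dots,2^{2J}\}$, a vertex $b\in B$, a column $t\in\mathbb Z_R$, and a map $y:\Sigma_B\to[\ell]$.
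2. For each *slot* $g\in[\ell]$, choose a row $r_g$ and neighbors $a_{g,1},\dots,a_{g,\ell}$ of $b$. Put $f_g=(r_g,t)$.

A test is *degenerate* if two of its rows coincide, or if a vertex repeats within a slot. Since $\ell\le H^2$, this has probability at most $H^4/H^5+H^6/\Delta_B\le2/H$.

As $k$ is fixed, the probabilities of the tests have a polynomially bounded common denominator $D$. For an integer $M$, put
$$M_1=DM,\quad n_0=|A||F_1|M_1,\quad M_2=2Hn_0,\quad Q=2H|B||\Sigma_B||F_1|,\quad U=|B||F_1|M_2.$$

**Label points.** For $b\in B$, $j\in\Sigma_B$ and $f\in F_1$, create a clique $Z_{b,j,f}$ of $M_2$ points with demand $M$ and list $\{0,f\}$.

We then create $Q$ disjoint copies of the following two kinds of points. All copies share the label points.

**Middle points.** For $a\in A$, a row $r$ and $e\in\mathbb Z_R$, create a block $Y_{a,r,e}$ of $M_1$ points. Their demand is $\Delta_AM_2$, and their list is row $r$. For $f=(r,t)$ and $i\in\Sigma_A$, write $Y(a,f,i)=Y_{a,r,t-i}$. A block thus has exactly one such name for each facility in its list. Join $Y(a,f,i)$ completely to $Z_{b,\pi_{ab}(i),f}$ for each neighbor $b$ of $a$.

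**Test points.** For each nondegenerate test, create $n_0$ times its probability many points, with demand $\ell M_1$ and list $\{f_1,\dots,f_\ell\}$. Join them completely to $Y(a_{g,h},f_g,i)$ for all $g,h\in[\ell]$ and all $i$ with $y(\pi_{a_{g,h}b}(i))=g$.

Assigning a point of $Z_{b,j,f}$ to $f$ costs $1$. Every other assignment within a list costs $0$, and an assignment outside the list costs $HU+1$.

There are $Qn_0$ label points, $Qn_0$ middle points and at most $Qn_0$ test points, so $n\le3Qn_0$. All demands are at least $M$, and $n/M$ is polynomially bounded and independent of $M$. We choose a polynomially large $M$ with $M\ge n^{1-\varepsilon}$.

### A.2 Completeness

Let $\chi$ satisfy every edge. For each $f\in F_1$, send all blocks $Z_{b,\chi(b),f}$ and $Y(a,f,\chi(a))$ to $f$. This assigns each middle block exactly once. Send the remaining label blocks to $0$, and send each test point to $f_g$ with $g=y(\chi(b))$. The cost is $U$.

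Label points are satisfied by their cliques. A middle point shares its facility with $\Delta_A$ adjacent label blocks. A test point shares its facility with the $\ell$ distinct adjacent blocks $Y(a_{g,h},f_g,\chi(a_{g,h}))$. So the assignment is fair.

### A.3 Soundness

Suppose the value is at most $s$, and some assignment of cost at most $HU$ leaves at most $\eta n$ points unsatisfied. From here on, "satisfied" means $\lambda$-satisfied. The assignment respects all lists. Fix a copy in which at most $3\eta n_0$ points are unsatisfied.

**Step 1: almost every test has a winning slot.** Let $\zeta_{b,f}(j)$ be the fraction of $Z_{b,j,f}$ assigned to $f$. The cost bound gives $\mathbb E_{b,f}\|\zeta_{b,f}\|_1\le H$.

Call $(a,f)\in A\times F_1$ *served* if, for some $i$, a satisfied point of $Y(a,f,i)$ is assigned to $f$. Such a point has at most $n_0$ neighbors that are test points. Therefore
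$$\mathbb E_{b\sim a}\,\zeta_{b,f}(\pi_{ab}(i))\ge\frac1\lambda-\frac{n_0}{M_2}\ge\frac1{2H}.$$
Apply Claim 1 to each $f$, followed by Jensen's and Markov's inequalities. The fraction of served pairs is then at most $2H\sqrt{Hs}=2H^{-6}$.

Let $z_{a,f}(i)$ be $\lambda$ times the fraction of $Y(a,f,i)$ assigned to $f$. An unserved pair accounts for $M_1\|z_{a,f}\|_1/\lambda$ unsatisfied points, and different pairs account for different points. Hence
$$\mathbb E_{a,f}\big[\|z_{a,f}\|_1\,\mathbf 1[(a,f)\text{ is unserved}]\big]\le3\eta\lambda=\mu.$$
Call a pair *exceptional* if it is served or has $\|z_{a,f}\|_1>H^6$. The fraction of exceptional pairs is at most $(2+\mu)H^{-6}\le H^{-5}$. Reset $z_{a,f}$ to zero on these pairs, so that
$$\mathbb E_{a,f}\|z_{a,f}\|_1\le\mu,\qquad\|z_{a,f}\|_1\le H^6.\tag{6}$$

For an edge $ab$, define $u_{a,b,f}(j)=\sum_{i:\pi_{ab}(i)=j}z_{a,f}(i)$. Say that slot $g$ of a test, degenerate or not, *wins* if
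$$S_g:=\sum_{h=1}^{\ell}\ \sum_{j:\,y(j)=g}u_{a_{g,h},b,f_g}(j)\ \ge\ \ell.$$

Each pair $(a_{g,h},f_g)$ is uniform in $A\times F_1$. So a test contains an exceptional pair with probability at most $H^4\cdot H^{-5}=1/H$.

Consider a point of a nondegenerate test with no exceptional pair, and suppose it is assigned to $f_g$. The rows of the test are distinct, so only its neighbors from slot $g$ can be assigned to $f_g$. Exactly $M_1S_g/\lambda$ of them are. If the point is satisfied, slot $g$ therefore wins. It follows that
$$\Pr[\text{no slot wins}]\le3\eta+\frac3H\le4\eta.\tag{7}$$

**Step 2: the averaged weights are spread out.** Put $\bar u_{b,f}=\mathbb E_{a\sim b}\,u_{a,b,f}$ and $\omega_{b,f}=\|\bar u_{b,f}\|_2^2$. Fix $f$. By (6), we can label the vertices independently so that $a$ receives $i$ with probability at least $z_{a,f}(i)/H^6$, and $b$ receives $j$ with probability at least $\bar u_{b,f}(j)/H^6$. The expected fraction of satisfied edges is at least $H^{-12}\,\mathbb E_b\omega_{b,f}$. Thus
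$$\mathbb E_{b,f}\,\omega_{b,f}\le H^{12}s=H^{-3}.\tag{8}$$

**Step 3: few slots win on average.** Consider one slot at scale $\ell$, and condition on $b$ and on its facility $f$. Let $u=u_{a,b,f}$ for a random $a\sim b$, and put $X=\|u\|_1$, $\bar X=\mathbb EX$ and $\omega=\omega_{b,f}$. The score of the slot is
$$S=\sum_{h=1}^\ell\sum_{j\in I}u_h(j),$$
where the $u_h$ are independent copies of $u$, and $I$ contains each label independently with probability $1/\ell$.

Define $\tilde u(j)=u(j)\,\mathbf 1[u(j)\le\ell]\,\mathbf 1[X\le\ell^2]$, and define $\tilde S$ from the $\tilde u_h$ in the same way as $S$. A union bound gives
$$\Pr[S\ne\tilde S]\le\ell\Pr[X>\ell^2]+\mathbb E\,|\{j:u(j)>\ell\}|.$$
We have $\mathbb E\tilde S\le\bar X$. Conditioning on $u_1,\dots,u_\ell$, the law of total variance gives
$$
\begin{aligned}
\operatorname{Var}\tilde S&\le\frac1\ell\,\mathbb E\sum_j\Big(\sum_h\tilde u_h(j)\Big)^2+\operatorname{Var}\Big(\frac1\ell\sum_h\|\tilde u_h\|_1\Big)\\
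&\le\mathbb E\sum_ju(j)^2\,\mathbf 1[u(j)\le\ell]+\ell\omega+\frac1\ell\,\mathbb E\big[X^2\,\mathbf 1[X\le\ell^2]\big].
\end{aligned}
$$
If $\ell\ge2\bar X$, Chebyshev's inequality gives $\Pr[\tilde S\ge\ell]\le4\operatorname{Var}(\tilde S)/\ell^2$.

Let $\Phi(x,q)=q$ if $q<x$, and $\Phi(x,q)=4x^2/q$ otherwise. The preceding bounds combine to give
$$\ell\Pr[S\ge\ell]\le\ell\,\mathbf 1[\ell<2\bar X]+\mathbb E\,\Phi(X,\ell^2)+\mathbb E\sum_j\Phi(u(j),\ell)+4\omega.$$
As $q$ ranges over powers of two, two geometric series show that $\sum_q\Phi(x,q)\le2x+8x=10x$. Summed over the $J$ scales, the right side is therefore at most $4\bar X+10\bar X+10\bar X+4J\omega$. Averaging over the scale, $b$ and $f$, and using (6) and (8), we obtain
$$\mathbb E[\text{number of winning slots}]\le\frac{24\mu}J+4H^{-3}.\tag{9}$$

**Step 4: many tests have no winning slot.** Condition on $(\ell,b,t,y)$. The slots now win independently, say with probabilities $p_1,\dots,p_\ell$.

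Put $w=\mathbb E_r\,\bar u_{b,(r,t)}$. Markov's inequality gives $p_g\le\sum_{j:y(j)=g}w(j)$. Since $\ell\ge H$,
$$\mathbb E_y\sum_gp_g^2\le\|w\|_2^2+\frac{\|w\|_1^2}H.$$
By (8) and convexity, $\mathbb E\|w\|_2^2\le H^{-3}$. By (6), $\|w\|_1\le10H^{1/3}$ with probability at least $9/10$. Hence, for large $H$,
$$\Pr\Big[\max_gp_g>\tfrac12\Big]\le\frac1{10}+4\big(H^{-3}+100H^{-1/3}\big)\le\frac14.$$

By (9), $\sum_gp_g\le96\mu/J+16H^{-3}$ with probability at least $3/4$. So with probability at least $1/2$, this bound holds and every $p_g$ is at most $1/2$. Using $1-p_g\ge e^{-2p_g}$ in that event,
$$\Pr[\text{no slot wins}]\ge\frac12\,e^{-192\mu/J-32H^{-3}}\ge\frac14\,\eta^{0.48}>\frac14\sqrt\eta\ge4\eta.$$
The last inequality uses $\eta\le2^{-8}$. This contradicts (7) and proves soundness.

### A.4 The Triangle Inequality

Let $C=HU+1$, and let $c_{vf}\in[0,C]$ be the costs above. Set $d(v,f)=(1+c_{vf}/C)^{1/p}$, and let all other distances between distinct elements be $1$. All these distances lie in $[1,2]$, so they form a metric.

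An assignment of old cost $T$ has new cost $n+T/C$. Take the new threshold $U'=n+U/C$, so that completeness is preserved. An assignment of new cost at most $(1+n^{-2})U'$ has old cost at most $U+(nC+U)/n^2\le2U$, because $n\ge3H$. The soundness proof therefore applies to it. ∎
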